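# On Passes and Memory for Hidden Markov Models and Cyclic Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Viterbi score of a string under a linear hidden Markov model with $n$ states can be computed in one pass with $O(n)$ words of memory. A closed contour, however, has no starting point, and its score is a maximum over all cyclic shifts. We determine what this costs a deterministic algorithm. For a string of length $m$, we compute the cyclic score in $p$ forward passes with $O(n^{1+1/p})$ words. With $\lceil\log_2 n\rceil$ passes, this gives $O(mn\log n)$ time and $O(n)$ words. Conversely, if $n\ge10^{p+2}$, every deterministic $p$-pass algorithm needs $\Omega(n^{1+1/p}/p^3)$ bits. The lower bound holds for a fixed $n$-state model over four symbols and strings of length $n^{O(p)}$, even if passes may go in either direction and the probability is only required within a factor of two.

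*Keywords:* hidden Markov models, cyclic strings, streaming algorithms, lower bounds.

## 1. Introduction

Hidden Markov Models (HMMs) are a compact way of describing classes of contours. When the starting point of a contour is known, they are also cheap to use: the Viterbi algorithm reads each symbol once and keeps one number per state.

Palazón-González, Marzal and Vilar [1] argue that a starting point cannot be chosen reliably, and propose to maximize over all of them. For a linear HMM with $n$ states and a string of length $m$, they obtain this cyclic Viterbi score in $O(mn\log n)$ time. Their method adapts the divide-and-conquer algorithm of Maes [2], whose principle goes back to [3]. It comes close to the ordinary algorithm in time, but it stores alignments and returns to the string repeatedly.

We ask whether this can be avoided. Can a cyclic string be scored in a few passes with about the memory that an ordinary string needs?

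For deterministic algorithms, it cannot. With $p$ passes, $O(n^{1+1/p})$ words suffice (Theorem 1). If $n\ge10^{p+2}$, then $\Omega(n^{1+1/p}/p^3)$ bits are necessary on strings of length $n^{O(p)}$ (Theorem 2). Thus the exponent of the memory is exactly $2$ for one pass, $3/2$ for two passes, and so on. The lower bound is unconditional and puts no restriction on what the algorithm stores or how long it computes. To our knowledge, neither bound was known.

Section 2 recalls linear HMMs. Section 3 defines the problem and discusses related methods. The algorithm is presented in Section 4. Section 5 constructs a family of hard strings, and Section 6 derives the lower bound. Costs are compared in Section 7, and Section 8 discusses the scope of the results.

## 2. Linear Hidden Markov Models

A linear HMM $\lambda$ has emitting states $0,\dots,n-1$, with $n\ge2$, and starts in state $0$. State $i$ emits the symbol $y$ with probability $b_i(y)$. It stays with probability $a_{ii}$ and advances with probability $a_{i,i+1}$. Advancing from state $n-1$ ends the string. Let $\hat P(x|\lambda)$ be the probability of the best alignment of $x=x_1\dots x_m$, where $m\ge n$, and let $\rho(x)=x_2\dots x_mx_1$. Logarithms are binary.

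**Definition 1** ([1], in logarithmic form). *The cyclic Viterbi score of $x$ is*
$$V(x)=\max_{0\le k<m}\log\hat P(\rho^k(x)|\lambda).$$

Extend the parameters periodically to all integer states, and put $w_t(u,v)=\log(a_{uv}b_v(x_t))$ for $v\in\{u,u+1\}$. A *closed path* is a sequence $q_0,\dots,q_m$ with increments in $\{0,1\}$ such that $0\le q_0<n$ and $q_m=q_0+n$. Its weight is $\sum_t w_t(q_{t-1},q_t)$.

Cutting a closed path where it advances from $n-1$ to $n$ gives an alignment of a cyclic shift of $x$, and every such alignment arises in this way. Hence $V(x)$ is the largest weight of a closed path.

It is convenient to avoid infinite values. Let $W\ge1$ bound the absolute values of the finite weights, put $J=3mW$, and replace each weight $-\infty$ by $-J$. For a *source* $0\le s\le n$ and a state $0\le v\le2n$, define
$$F_0(s,v)=-J|s-v|,\qquad F_t(s,v)=\max_{u\in\{v-1,v\},\,u\ge0}\big(F_{t-1}(s,u)+w_t(u,v)\big).\tag{1}$$
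Put $D(s,r)=F_m(s,n+r)$. A path that pays a penalty has weight at most $-2mW$, and any other path has weight at least $-mW$. Therefore
$$V(x)=\max_{0\le s<n}D(s,s),\tag{2}$$
unless this maximum is below $-mW$, in which case $V(x)=-\infty$.

We need the well-known Monge property of alignment graphs [4].

**Lemma 1.** *For $s\le s'$, the difference $\Delta_t(v)=F_t(s',v)-F_t(s,v)$ is nondecreasing in $v$.*

*Proof:* This holds for $t=0$. If it holds for $t-1$, then (1) gives $\Delta_t(0)=\Delta_{t-1}(0)$ and $\Delta_{t-1}(v-1)\le\Delta_t(v)\le\Delta_{t-1}(v)$ for $v\ge1$. Thus $\Delta_t(v)\le\Delta_{t-1}(v)\le\Delta_t(v+1)$. □

## 3. Defining the Problem of Passes and Memory

### 3.1. Algorithms with Several Passes

**Definition 2.** *A deterministic $p$-pass algorithm with $S$ bits has at most $2^S$ configurations. It reads the string $p$ times, each time from one end to the other, and updates its configuration after each symbol. The configuration determines the direction of the next pass and, at the end, the output. All these rules may depend arbitrarily on the model, on $m$, on the position and on the number of the pass.*

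The lower bound applies to all such algorithms. For the upper bound we use an ordinary program, with read-only access to the model, that evaluates a weight $w_t(u,v)$ in constant time. Its memory is counted in words, each holding an index or a signed sum of scores. When the weights are integers of size $n^{O(1)}$, these words have $O(\log m)$ bits.

### 3.2. Divide-and-Conquer Methods

In [1–3], optimal alignments for some starting points serve as borders for the remaining ones. The borders are found by tracing back through the graph. Hirschberg's technique [5] saves the memory for this step, but reads the string again. Moreover, the borders of one level of the recursion may occupy $\Theta(n^2)$ words.

A recursion with $n^{1/p}$ branches has only $p$ levels. It is used in [6] to search a monotone matrix in $p$ rounds of queries. We use the same schedule, but our entries are not available on request, and the borders cannot be stored.

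### 3.3. Lower Bounds for Other Problems

Munro and Paterson [7] showed that selection in $p$ passes needs memory of order $n^{1/p}$ in a comparison model. Guha and McGregor [8] developed pass elimination to prove such bounds for general algorithms. Related bounds hold for low-dimensional linear programming [9]. These bounds are at most linear, which is the memory that ordinary decoding already uses. Superlinear bounds $n^{1+\Omega(1/p)}/p^{O(1)}$ are known for graph problems [10], but they rely on arbitrary connections between layers. A linear HMM does not provide these, because its paths cannot cross without meeting.

We take from [7, 8] the idea of nested instances, in which padding read at the end of a pass decides which inner instance matters. We combine it with the standard cut-and-paste argument for equality on distant inputs, as used in [11]. Our construction makes every inner instance cost $\Omega(n)$ bits, up to factors depending on $p$, while all of them share the same $n$ states.

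## 4. Cyclic Decoding in Few Passes

We replace each border by a single number, an initial weight for its source. With suitable initial weights, the forward recursion finds the regions between the borders by itself.

**Lemma 2.** *Let $K\subseteq K'\subseteq\{0,\dots,n\}$, with $0,n\in K$. For all consecutive $a<b$ in $K$, suppose that $D(a,a)$ and $D(b,a)$ are known and that $|K'\cap[a,b]|\le R+1$, where $R\ge1$. Then one forward pass computes $D(s,r)$ for all such $a,b$, all $s\in K'\cap[a,b]$ and all $r\in[a,b]$. It uses $O(nR)$ words and $O(mnR)$ time.*

*Proof:* Put $\pi(0)=0$ and $\pi(b)=\pi(a)+D(a,a)-D(b,a)$ for consecutive $a<b$ in $K$. Define
$$H_t(v)=\max_{c\in K}\big(\pi(c)+F_t(c,v)\big).$$
We say that $c$ *owns* the node $(t,v)$ if it attains this maximum. The values $H_t$ satisfy the recurrence in (1). The owners of $(t,v)$ are exactly the owners of its optimal predecessors in that recurrence. Ownership has three properties.

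(i) *Each $c\in K$ owns $(m,n+c)$, and hence some node at every time.* For consecutive $a<b$, the quantity $\pi(b)+D(b,r)-\pi(a)-D(a,r)$ is nondecreasing in $r$ and vanishes at $r=a$. At $r=c$ it is therefore nonnegative if $a<c$ and nonpositive if $a\ge c$. So $c$ attains the maximum.

(ii) *If consecutive $a<b$ own $(t,u)$ and $(t,u')$ respectively, and $u\le v\le u'$, then $a$ or $b$ owns $(t,v)$.* By Lemma 1, at $v$ no smaller source beats $a$ and no larger source beats $b$.

(iii) *The owners of a node form an interval of $K$.* Suppose that $c_1<c<c_2$ and that $c_1,c_2$ own $(t,v)$. By (i), $c$ owns some $(t,z)$. By Lemma 1, at $v$ the source $c$ is at least as good as $c_1$ if $z\le v$, and at least as good as $c_2$ if $z\ge v$.

Fix consecutive $a<b$ and a source $s\in[a,b]$. Let $I_t$ be the set of states owned at time $t$ by $a$ or $b$, and let $T_t$ be the set owned by both. We prove two claims.

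*First, $F_t(s,v)-H_t(v)$ is constant on $T_t$.* The functions $F_t(s,\cdot)-F_t(a,\cdot)$ and $F_t(b,\cdot)-F_t(s,\cdot)$ are nondecreasing, and their sum is constant on $T_t$. So each is constant there.

*Second, for $v\in I_t$, the maximum defining $F_t(s,v)$ is attained in $I_{t-1}$.* Some optimal predecessor for $H_t(v)$ lies in $I_{t-1}$. There is something to prove only if $v$ has another predecessor outside $I_{t-1}$.

Suppose that $v-1\in I_{t-1}$ and $v\notin I_{t-1}$. Then $b$ owns $(t-1,v-1)$. Otherwise $a$ would strictly beat $b$ there, the node of $b$ given by (i) would be at a state $z\ge v$, and (ii) would put $v$ in $I_{t-1}$. Since $v-1$ is optimal for $H_t(v)$, it is then optimal for $F_t(b,v)$. By Lemma 1 it is optimal for $F_t(s,v)$ too. Symmetrically, if $v\in I_{t-1}$ and $v-1\notin I_{t-1}$, then $a$ owns $(t-1,v)$, so $v$ is an optimal predecessor for $a$ and hence for $s$.

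The algorithm keeps $H_t(v)$ and the smallest and largest owner of every node at the current time. For each pair $a<b$ and each $s\in K'\cap[a,b]$, it also keeps $F_t(s,v)$ for $v\in I_t\setminus T_t$, and the constant of the first claim. By (iii), a state belongs to $I_t\setminus T_t$ for at most two pairs. The memory is therefore $O(nR)$ words.

By the second claim, each of these values is updated in constant time, provided that we know one member of each nonempty $T_t$. To find one, take the node with the greatest largest owner among the nodes whose smallest owner is at most $a$. Prefix maxima do this for all $a$ in $O(n)$ time. Thus a symbol costs $O(nR)$ time. The initialization costs $O(n^2)$, which is $O(mn)$.

Finally, (i) and (ii) show that $n+r\in I_m$ for $a\le r\le b$. All the required values are therefore available. □

**Theorem 1.** *For every linear HMM and $1\le p\le\lceil\log n\rceil$, the score $V(x)$ can be computed exactly and deterministically in $p$ forward passes, with $O(n^{1+1/p})$ words and $O(p\,m\,n^{1+1/p})$ time.*

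*Proof:* Let $R=\lceil n^{1/p}\rceil$. Let $K_i$ consist of $n$ and the multiples of $R^{p-i}$ in $[0,n]$. The first pass evaluates (1) for the at most $R+1$ sources in $K_1$. Pass $i\ge2$ applies Lemma 2 with $K=K_{i-1}$ and $K'=K_i$. Each pass provides the entries needed by the next. Since $K_p=\{0,\dots,n\}$, equation (2) gives the score. □

## 5. Strings That Are Hard to Decode

### 5.1. Laps

We first pass to a problem in which the weights can be chosen freely.

**Definition 3.** *An* event *is a pair $(j,h)$ with a label $j\in\{0,\dots,n-1\}$ and an integer weight $h$. In a sequence of events, a* chain *is a subsequence in which each label exceeds the previous one by $1$ modulo $n$. A* lap *is a chain of exactly $n$ events. The largest total weight of a lap is denoted by $\mathrm{OPT}$.*

**Lemma 3.** *For each $n\ge2$ there is a linear HMM $\lambda_n$, with $n$ states and four symbols, that has the following property. For every integer $h_0\ge1$, the events with $|h|\le h_0$ can be encoded by words of a common length $n^{O(1)}h_0$. If two equally long sequences of these events contain laps and have different values of $\mathrm{OPT}$, then the scores of their encodings differ by at least $8n^5$.*

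*Proof:* For $0\le j<n$ put
$$v_j=n\,(j,j^2)-\sum_{i=0}^{n-1}(i,i^2).$$
These vectors sum to zero and satisfy $\|v_j\|_1\le2n^3$. Put $g_0=0$ and $g_{j+1}=g_j-v_j$, so that $g_n=g_0$.

Give the symbols $\mathtt a,\mathtt b,\mathtt c$ the vectors $e_{\mathtt a}=(1,0)$, $e_{\mathtt b}=(0,1)$ and $e_{\mathtt c}=(-1,-1)$. For these symbols let
$$b_j(y)=2^{\langle g_j,e_y\rangle-2n^4-2}\le 1/4.$$
The fourth symbol takes the remaining probability and will not occur. All transition probabilities are $1/2$.

Write $z_t=e_{x_1}+\dots+e_{x_t}$. If $z_m=0$, summation by parts shows that a closed path has weight
$$-m(2n^4+3)+\sum_{t=1}^m\langle g_{q_{t-1}}-g_{q_t},z_{t-1}\rangle.$$
Apart from a constant, staying earns nothing, and advancing from $j$ on symbol $t$ earns $\langle v_j,z_{t-1}\rangle$.

Put $y_k=(2k,-1)$ and $c_k=\sum_{i=0}^{n-1}(i-k)^2$. Then $1\le c_k\le n^3$ and
$$\langle v_j,y_k\rangle=c_k-n(j-k)^2.\tag{3}$$
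Let $\Lambda=16n^5$ and $\Phi=3n^3\Lambda h_0$. Encode $(k,h)$ by
$$(\mathtt a^{2k+1}\mathtt c)^{\ell}\,(\mathtt b^{2k+1}\mathtt c^{2k})^{\ell},\qquad \ell=\lfloor(\Phi+\Lambda h)/c_k\rfloor.$$
These lengths are multiples of three, so we can equalize them by appending copies of $\mathtt{abc}$.

Along the word, $z_t$ goes from $0$ to $\ell y_k$ and back. It stays within $2n$, in the maximum norm, of the segment between these points. By (3), within this word:

- an advance from $k$ earns at most $\Phi+\Lambda h+4n^4$, and it can earn at least $\Phi+\Lambda h-n^3$;
- an advance from $j\ne k$ earns at most $(1-n^{-2})(\Phi+\Lambda h_0)+4n^4$.

A closed path with an advance of the second kind earns at most $n(\Phi+\Lambda h_0+4n^4)-3n\Lambda h_0$. This is less than $n(\Phi-\Lambda h_0-n^3)$, which can be earned by following any lap. Hence the advances of an optimal closed path follow a lap. Up to a constant that depends only on $n$, $h_0$ and $m$, the score is within $4n^5$ of $\Lambda\cdot\mathrm{OPT}$. □

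For the rest of this section, $n$ is even, $p\ge1$ and $n\ge8\cdot10^p$. Put
$$N=n/2,\quad R=\Big\lfloor\tfrac15(n/8)^{1/p}\Big\rfloor\ge2,\quad Q=8RN,\quad B=40n^2Q,\quad u_i=B^{2(p+1-i)}.$$

An *even step* lists one event for each even label, and an *odd step* lists one for each odd label. A chain takes at most one event from a step, and it uses steps of alternating parity. Each step has a *threshold* $\tau$. Its events have weight $-\tau$, plus a perturbation that is zero unless specified. Roughly speaking, a good lap selects the $n$ steps with the lowest thresholds.

The sequence we build will hide a *key* $\theta\in\{0,\dots,R-1\}^p$, which determines the cut-off for this selection. The value of a prefix $\theta_1\dots\theta_k$ is $\sum_{l\le k}\theta_lBu_{l+1}$. Let $\sigma$ be the value of the whole key. The *reduced weight* of a chain is obtained by adding $\sigma$ to the weight of each of its events. The *profit* of a step is $\sigma-\tau$.

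At *level* $i$, for $1\le i\le p+1$, we number the $M=R^{i-1}$ possible prefixes of length $i-1$ lexicographically and call their values $\sigma_1,\dots,\sigma_M$. The *active* index $\mu=\mu_i$ is the number of $\theta_1\dots\theta_{i-1}$. Since $R\le B$,
$$\sigma_{k+1}-\sigma_k\ge Bu_i,\qquad 0\le\sigma-\sigma_\mu<u_i.\tag{4}$$
The key is used only in the analysis. The sequences of steps defined below do not refer to it.

### 5.2. Locks

A lock holds two tables, one in each half. A good chain is affected only by the difference between their active rows.

**Definition 4.** *Fix a level $i$ and put $G=8n^2Qu_i$. Let $X,X'$ be tables with rows $1,\dots,M$, one column for each odd label, and entries in $\{0,\dots,Q-1\}$. Let $0\le c(j)\le nu_i$ be integer coefficients. The corresponding* lock *is the sequence of steps*
$$d_1,\dots,d_{2M},\ d'_{2M},\dots,d'_1,d'_0.$$
*The steps $d_l$ and $d'_l$ have the parity of $l+1$. Their threshold is $\sigma_k-G$ if $l\in\{2k-1,2k\}$, and the threshold of $d'_0$ is $-G$. For $l\ge1$, the event with label $j$ has perturbation*
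$$Y(l,j)-Y(l-1,j-1)\ \text{ in } d_l,\qquad Y'(l,j)-Y'(l-1,j+1)\ \text{ in } d'_l.$$
*Here labels are taken modulo $n$, $Y(0,\cdot)=Y'(0,\cdot)=0$, and for odd $j$*
$$Y(2k,j)=-Y(2k-1,j-1)=c(j)X(k,j),$$
$$Y'(2k,j)=-Y'(2k-1,j+1)=c(j)X'(k,j).$$

The steps $d_l$ do not depend on $X'$, and the steps $d'_l$ do not depend on $X$.

Call a chain in a lock *standard* if it uses exactly $d_1,\dots,d_{2\mu-1}$, then one of $d_{2\mu}$ and $d'_{2\mu}$, and then $d'_{2\mu-1},\dots,d'_0$. Such a chain begins with an even label and has $4\mu$ events. The label of its $2\mu$-th event is its *turn*.

**Lemma 4.** *There is a number $\beta$, depending only on the level and the key, with the following properties. For each odd $j$, the two standard chains with turn $j$ have reduced weights*
$$\beta\pm c(j)\big(X(\mu,j)-X'(\mu,j)\big).$$
*Every nonstandard chain of at most $n$ events, including the empty one, has reduced weight at most $\beta-G/2$.*

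*Proof:* We use (4) and $Bu_i=5G$. Steps with $l\le2\mu$ have profit at least $G$. The two steps with $l=2\mu$ have the same profit, which is at most $2G$. Steps with $l>2\mu$ have profit at most $-3G$. Let $\beta$ be the sum of all the positive profits minus the profit of $d_{2\mu}$.

A standard chain has total profit $\beta$, and its perturbations telescope in each half. If it uses $d_{2\mu}$, they sum to $Y(2\mu,j)+Y'(2\mu-1,j+1)$. If it uses $d'_{2\mu}$, they sum to $Y(2\mu-1,j-1)+Y'(2\mu,j)$. This gives the two stated values.

A chain that uses a step with $l>2\mu$ has profit at most $\beta+2G-3G$. Any other chain omits $d_{2\mu}$ or $d'_{2\mu}$, since these have the same parity. If it is nonstandard, it omits a further step of positive profit. So every nonstandard chain has profit at most $\beta-G$. Its perturbations add at most $n\cdot2nQu_i=G/4$. □

For an integer $\delta\ge0$, a lock is *set to* $\delta$ if $|X(\mu,j)-X'(\mu,j)|\in\{0,\delta\}$ for every odd $j$. An odd label is then *bad* if this absolute difference is not $\delta$. A lock set to $0$ has no bad labels. Nothing is required of the other rows.

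### 5.3. Blocks

Two locks can control how many events a good chain takes between them.

**Definition 5.** *Put $L_p=4$ and $L_{i-1}=3RL_i+16$. A* block *of level $i\le p$ consists of three parts, in this order:*

- *a lock of level $i$ with $c(j)=(n-j)u_i$;*
- *a* pad, *which has $L_i$ steps of threshold $\sigma_k+hu_i$ for each $1\le k\le M$ and $1\le h\le R$, sorted by threshold and with parities even, odd, even, and so on;*
- *a lock of level $i$ with $c(j)=ju_i$.*

*Each lock has its own two tables. The block is set to $\delta$ if both locks are.*

**Lemma 5.** *Let a block of level $i$ be set to $\delta\in\{0,\dots,R\}$, and put*
$$e^*=L_i\big(R(\mu-1)+\delta\big).$$
*There is a number $\Gamma$, depending only on $i$, $\theta$ and $\delta$, that bounds from above the reduced weight of every chain of at most $n$ events in the block. It is attained by taking the better standard chain in each lock and the first $e^*$ steps of the pad, provided that neither turn is bad and the labels do not pass from $n-1$ to $0$.*

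*Proof:* Add $\delta u_i$ to the profit of each step of the pad. By (4), the result is nonnegative exactly when $k<\mu$, or $k=\mu$ and $h\le\delta$. These are the first $e^*$ steps. Let $P$ be the sum of these nonnegative values, and put
$$\Gamma=2\beta+P+\delta u_i(n+4\mu).$$

If a chain is nonstandard in one of the locks, Lemma 4 bounds its reduced weight by $2\beta-G/2+nQu_i+P\le\Gamma$.

Otherwise, let its turns be $j$ and $j'$, and let it use $e$ steps of the pad. Then $j'\equiv j+4\mu+e\pmod n$, so $j'\le j+4\mu+e$. The two locks contribute at most
$$2\beta+\delta u_i(n-j+j')\le2\beta+\delta u_i(n+4\mu)+\delta u_ie.$$
The last term and the profits from the pad together are at most $P$. Under the stated conditions, all these inequalities are equalities. □

### 5.4. The Complete Sequence

The complete sequence is
$$A_1A_2\cdots A_p\ C\ A'_p\cdots A'_2A'_1\ T.\tag{5}$$
Here $A_i$ and $A'_i$ are blocks of level $i$. The *core* $C$ is a lock of level $p+1$ with $c(j)=1$. The *tail* $T$ has $n-E_1$ steps of threshold $0$, alternately even and odd, where
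$$E_{p+1}=4,\qquad E_i=E_{i+1}+RL_i+16.$$
All $L_i$ and $E_i$ are even. Induction gives $E_i\le L_{i-1}$, and we have $L_{i-1}\le5RL_i$. Hence $E_1\le4(5R)^p\le n/2$.

There are $4p+1$ locks, and only their tables vary. The sequence has a fixed number $O(n^2)$ of events, with weights of size $n^{O(p)}$.

**Lemma 6.** *Suppose that, for each $i\le p$, one of $A_i,A'_i$ is set to $0$ and the other to $R-\theta_i$. Suppose that the core is set to $\varepsilon\in\{0,1\}$, and that all the locks together have fewer than $N/2$ bad labels. Then a lap exists, and $\mathrm{OPT}=\Psi(\theta)+\varepsilon$, where $\Psi(\theta)$ does not depend on the tables.*

*Proof:* Split any lap according to (5). Lemma 5 bounds the reduced weight of its part in each block. Lemma 4 bounds its part in the core by $\beta+\varepsilon$. Its part in the tail has reduced weight at most $(n-E_1)\sigma$. Adding these bounds and subtracting $n\sigma$ gives an upper bound of the form $\Psi(\theta)+\varepsilon$.

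To attain it, use the chains described in Lemma 5, a standard chain in the core, and the whole tail. We first check that this makes exactly $n$ events. Put $\nu_i=\mu_i-1$, so that $\nu_1=0$ and $\nu_{i+1}=R\nu_i+\theta_i$. We claim that levels $i,\dots,p+1$ contribute $L_{i-1}\nu_i+E_i$ events. The core contributes $4\nu_{p+1}+4$, as claimed. Adding the two blocks of level $i$ to the higher levels gives
$$L_i(R\nu_i+\theta_i)+E_{i+1}+16(\nu_i+1)+L_i(2R\nu_i+R-\theta_i)=L_{i-1}\nu_i+E_i.$$
Thus there are $E_1$ events before the tail, whatever the key.

Every piece begins with an even step and has even length. So the pieces form a lap from any even starting label $s$. If $s\le n/2$, the labels do not pass from $n-1$ to $0$ before the tail. There are more than $N/2$ such choices of $s$. In each lock the turn is $s$ plus a fixed offset, so a bad label excludes at most one choice. Some choice therefore avoids all bad labels and attains every bound. □

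## 6. The Lower Bound

An algorithm with little memory confuses many tables with one another. The next lemma shows that any large set of tables contains a pair that sets a lock as we wish. It is a simple variant of the fact that large subsets of the cube have large diameter [12].

We use the bounded differences inequality [13]. If $f$ is defined on $\{0,1\}^k$ and changes by at most $1$ when one coordinate changes, then, under the uniform distribution and for $r\ge0$, each of the events $f\ge\mathbb Ef+r$ and $f\le\mathbb Ef-r$ has probability at most $e^{-2r^2/k}$.

**Lemma 7.** *Let $1\le\kappa\le N$, and let $Z\subseteq\{0,\dots,Q-1\}^N$ have at least $2^{-\kappa}Q^N$ elements. For every $\delta\in\{1,\dots,R\}$ there are $z,z'\in Z$ such that $|z_j-z'_j|\in\{0,\delta\}$ for all $j$, and $z_j=z'_j$ for at most $3\sqrt{N\kappa}$ indices.*

*Proof:* Partition $\{0,\dots,Q-1\}$ into pairs at distance $\delta$ and fewer than $2\delta$ singletons. The products of these parts divide the whole space into cells.

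The singletons make up at most a fraction $1/(4N)$ of the values. So the fraction of points with at least $k=\lceil\kappa\rceil$ singleton coordinates is at most
$$\binom Nk(4N)^{-k}\le4^{-k}\le2^{-\kappa-1}.$$
Hence $Z$ has density at least $2^{-\kappa-1}$ in some cell with fewer than $\kappa$ singleton coordinates.

Identify this cell with a binary cube. Let $U$ be the part of $Z$ in it, let $\bar U$ be the set of antipodes of $U$, and let $d$ be the Hamming distance between these two sets. The distance to $U$ is zero on $U$ and at least $d$ on $\bar U$. On one of the two sets it therefore deviates from its mean by at least $d/2$, always in the same direction. This gives $2^{-\kappa-1}\le e^{-d^2/(2N)}$, and so $d\le2\sqrt{N\kappa}$.

Two members of $U$ thus agree in only $d$ coordinates of the cube. Counting the singletons, they agree in at most $\kappa+d\le3\sqrt{N\kappa}$ coordinates. □

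**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $p\ge1$ and $n\ge10^{p+2}$ there is a length $m=n^{O(p)}$ such that every deterministic $p$-pass algorithm that computes $V(x)$ under $\lambda_n$ within additive error $1$, for all strings of length $m$, uses at least*
$$c\,n^{1+1/p}/p^3$$
*bits.*

*Proof:* We only need $n\ge\max(8\cdot10^p,800p^2)$, which holds for $n-1$ as well. Suppose first that $n$ is even. Put $\kappa=N/(400p^2)\ge1$. Since $R\ge n^{1/p}/80$, it is enough to rule out an algorithm with
$$S\le\frac{\kappa R}{16p}.\tag{6}$$
We run it on the encodings of the sequences (5) given by Lemma 3.

*The invariant.* After $i$ passes we will have chosen $\theta_1,\dots,\theta_i$ and fixed the tables of all locks of level at most $i$. The other locks are *open*. Each open lock has a nonempty set $Z$ of tables, and any pair in $Z\times Z$ is *allowed* for it.

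A row of an open lock is *live* if its prefix extends $\theta_1\dots\theta_i$. Suppose that the live rows contain $k$ entries, and that the members of $Z$ have $z$ different restrictions to them. The *deficiency* of the lock is then $\log(Q^k/z)\ge0$. We maintain three conditions:

1. All allowed choices lead to the same configuration after $i$ passes.
2. The deficiencies of the open locks sum to at most $\kappa$.
3. For each $l\le i$, one block of level $l$ is set to $0$ and the other to $R-\theta_l$. Each lock of the latter has at most $3\sqrt{N\kappa}$ bad labels.

For $i=0$, let every $Z$ contain all tables.

*The first block of a pass.* Consider pass $i$. Its initial configuration and its direction are fixed by condition 1. Everything it reads before meeting a block of level $i$ is fixed too. In each lock of that block, choose $X=X'$ in its set $Z$. This sets the block to $0$.

*The inner locks.* The pass now meets all the locks of level greater than $i$, separated by fixed pads. We treat them in the order in which they are met, so that each is entered in a fixed configuration.

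For such a lock, first keep just one member of $Z$ for each restriction to the live rows. This does not change the deficiency. For each remaining $X$, run the algorithm through the lock with tables $(X,X)$, and record its configurations between the two halves and at the exit. Replace $Z$ by a largest class with the same record. The deficiency increases by at most $2S$.

Now take any $(X,X')\in Z\times Z$. The half that is read first depends on only one of the tables, so it leads to the recorded middle configuration. The other half depends only on the other table, so it leads from there to the recorded exit configuration. All allowed pairs therefore leave the lock in the same configuration.

*The next digit.* There are at most $4p$ inner locks, so their deficiencies now sum to at most $\kappa+8pS$. The live rows of each one fall into $R$ groups, according to their $i$-th digit. The number of restrictions to all the live rows is at most the product of the numbers of restrictions to the groups. Hence the deficiencies computed on the separate groups sum to at most the deficiency of the lock.

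By averaging, we can choose $\theta_i$ so that the new total deficiency is at most $(\kappa+8pS)/R$. By (6) and $R\ge2$, this is at most $\kappa$. Condition 2 follows.

*The last block.* The pass next reaches the other block of level $i$. Its two sets have not changed during this pass. Each has deficiency at most $\kappa$ on the single row that was live, namely the active row $\theta_1\dots\theta_{i-1}$. Lemma 7 with $\delta=R-\theta_i$ provides an allowed pair for each lock that satisfies condition 3. Fix these pairs.

The rest of the pass reads fixed data. We have only narrowed the allowed choices, so the earlier passes are unaffected. Condition 1 follows.

*The contradiction.* After $p$ passes only the core is open. Its only live row is the active one, and its deficiency is at most $\kappa$. We can set it to $0$ by choosing $X=X'$, or to $1$ by Lemma 7. In both cases the total number of bad labels is at most
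$$(2p+1)\cdot3\sqrt{N\kappa}\le9N/20<N/2.$$
By Lemma 6, the two sequences have different values of $\mathrm{OPT}$. By Lemma 3, their scores differ by at least $8n^5$. By condition 1, the algorithm gives the same answer for both, which is impossible.

*Odd $n$.* Use the construction with $n-1$ labels, and insert the event $(n-1,0)$ after each event with label $n-2$. Inserting or deleting this label converts laps of either sequence into laps of the other with the same weight. So $\mathrm{OPT}$ is unchanged, and the argument applies to the encodings for $\lambda_n$. □

The same strings are hard for the evaluation problem of [1], which asks for $P([x]|\lambda)=\frac1m\sum_kP(\rho^k(x)|\lambda)$, where each term sums over all alignments.

**Corollary 1.** *Theorem 2 also holds for computing $P([x]|\lambda_n)$ within a factor of two.*

*Proof:* There are $n\binom mn\le m^n$ closed paths, so $|\log P([x]|\lambda_n)-V(x)|\le n\log m$. In the construction $p\le\log n$ and $\log m\le n^3$. The two strings at the end of the proof therefore still require different answers. □

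## 7. Comparison of Computational Costs

Table 1 compares the methods. The cost of ordinary decoding is included for reference.

*Table 1: Passes, memory and time. Memory is in words except in the last row, which holds under the assumptions of Theorem 2.*

| Method | Passes | Memory | Time |
|---|---|---|---|
| Known starting point | $1$ | $O(n)$ | $O(mn)$ |
| All sources at once | $1$ | $O(n^2)$ | $O(mn^2)$ |
| One source per pass | $n$ | $O(n)$ | $O(mn^2)$ |
| Method of [1], with stored back-pointers | random access | $O(mn)$ | $O(mn\log n)$ |
| Theorem 1 | $p$ | $O(n^{1+1/p})$ | $O(pmn^{1+1/p})$ |
| Theorem 1 | $\lceil\log n\rceil$ | $O(n)$ | $O(mn\log n)$ |
| Any deterministic algorithm | $p$ | $\Omega(n^{1+1/p}/p^3)$ bits | unrestricted |

The two theorems also determine the number of passes needed with nearly linear memory.

**Corollary 2.** *The cyclic Viterbi score can be computed with $O(n\log n)$ words in $O(\log n/\log\log n)$ forward passes. For every constant $k$, a deterministic algorithm that computes it within additive error $1$ for all lengths $m$, using $p(n)$ passes and $O(n\log^km)$ bits, has $p(n)=\Omega(\log n/\log\log n)$.*

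*Proof:* For the first statement, take $p=\lceil\log n/\log\log n\rceil$ in Theorem 1. For the second, we may assume $n\ge10^{p+2}$, since otherwise $p=\Omega(\log n)$. The strings of Theorem 2 then have $\log m=O(\log^2n)$. That theorem gives $n^{1/p}\le(\log n)^{O(1)}$, and the bound follows. □

## 8. Discussion

The running time of [1] can be achieved with linear memory and without storing any alignment. Its logarithmic number of stages, on the other hand, is almost unavoidable: with nearly linear memory, a deterministic algorithm can improve on $\log n$ passes by at most a factor of order $\log\log n$.

The lower bound concerns passes and memory in the worst case. Its strings are much longer than the model, with polynomial length for fixed $p$ and quasi-polynomial length in Corollary 2. It does not exclude $O(mn)$ time with random access, which is known for some special costs [14].

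Determinism is essential to the proof. In the two sequences that it produces, a constant fraction of the labels begin an optimal lap, so a few random sources would tell them apart. Random sampling also gives very shallow parallel algorithms for searching totally monotone matrices [15]. We leave open whether it can reduce the number of passes for all cyclic strings.

## References

[1] V. Palazón-González, A. Marzal, J. M. Vilar, On hidden Markov models and cyclic strings for shape recognition, Pattern Recognition 47 (7) (2014) 2490–2504.

[2] M. Maes, On a cyclic string-to-string correction problem, Information Processing Letters 35 (1990) 73–78.

[3] H. Fuchs, Z. M. Kedem, S. P. Uselton, Optimal surface reconstruction from planar contours, Communications of the ACM 20 (10) (1977) 693–702.

[4] A. Apostolico, M. J. Atallah, L. L. Larmore, S. McFaddin, Efficient parallel algorithms for string editing and related problems, SIAM Journal on Computing 19 (1990) 968–988.

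[5] D. S. Hirschberg, A linear space algorithm for computing maximal common subsequences, Communications of the ACM 18 (6) (1975) 341–343.

[6] Y. Kenneth-Mordoch, R. Krauthgamer, Cut-query algorithms with few rounds, arXiv:2506.20412, 2025.

[7] J. I. Munro, M. S. Paterson, Selection and sorting with limited storage, Theoretical Computer Science 12 (1980) 315–323.

[8] S. Guha, A. McGregor, Tight lower bounds for multi-pass stream computation via pass elimination, in: ICALP, 2008.

[9] S. Assadi, N. Karpov, Q. Zhang, Distributed and streaming linear programming in low dimensions, in: PODS, 2019; arXiv:1903.05617.

[10] V. Guruswami, K. Onak, Superlinear lower bounds for multipass graph processing, Algorithmica 76 (2016) 654–683.

[11] N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, Journal of Computer and System Sciences 58 (1999) 137–147.

[12] D. J. Kleitman, On a combinatorial conjecture of Erdős, Journal of Combinatorial Theory 1 (1966) 209–214.

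[13] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[14] A. Nguyen, Solving cyclic longest common subsequence in quadratic time, arXiv:1208.0396, 2012.

[15] R. Raman, U. Vishkin, Optimal randomized parallel algorithms for computing the row maxima of a totally monotone matrix, in: SODA, 1994.
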